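# Signature memory: The exact storage cost of edit-robust watermark detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark detector becomes stronger if it may store a short *signature* computed from the texts that a model has generated. We determine how much stronger, over all possible signatures and detectors, for independent tokens and random substitutions. Suppose that $N$ weakly watermarked texts of length $n$ are generated, and that an edit retains each token with probability $\rho$. When $n^{k-1}\ln n\ll N\ll n^k/\ln n$, the optimal trade-off among true positive rate, false positive rate and memory converges to an explicit Gaussian formula. A threshold test on a learned polynomial of degree $k$ attains it in polynomial time. At a small false positive rate $\alpha$, detecting a fraction $1-\beta$ of the edited texts costs $(1+o(1))(1-\beta)\rho^{-2k}\ln(1/\alpha)$ nats per text. The cost is therefore a staircase in the corpus size, with a step at each power of $n$. Bounded memory per text suffices for every polynomial corpus, and it gives no gain over the watermark alone on larger corpora. For large vocabularies we prove a second staircase, on which contiguous $k$-grams are optimal.

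## 1 Introduction

The provider of a language model can recognize its own output in two ways. It can embed a watermark, which needs no storage but is hard to detect when the signal is weak. It can also keep its outputs and search them, which needs no watermark but takes much space.

Signature filtering (Hong et al., 2026) lies between the two. It fits a list of token patterns to generated texts and deletes those patterns before the watermark test. The reported gains are large, and they suggest that a signature acts partly as a compressed record of the corpus. For the Exp watermark on C4, the gain is 30, 15, 10 and 8 percentage points when the signature is fitted to all, a half, a third and a quarter of the evaluated texts (their Table 2). The same study finds that low-order patterns are too coarse, that high-order patterns break under edits, and that performance falls as one signature serves more texts.

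These observations lead to one question: how much edit-robust detection can a given number of stored bits buy? We answer it without restricting the form of the signature or the detector. For a fixed vocabulary and a small false positive rate $\alpha$, the least memory per text that gives true positive rate $1-\beta$ is

$$
(1+o(1))\,(1-\beta)\,\rho^{-2k}\ln(1/\alpha),\qquad k=\lceil \ln N/\ln n\rceil ,
$$

provided that $N$ is not close to a power of $n$. Here $n\to\infty$ first and $\alpha\to0$ second. We also find the exact limit for every fixed $\alpha$, including the contribution of the watermark.

The reason is a conflict between capacity and robustness. Statistics of degree below $k$ have about $n^{k-1}$ parameters, too few to fit $N$ texts. Statistics of degree $k$ can fit the corpus, but only a fraction $\rho^k$ of their signal survives the edit. The main work is to show that no nonlinear data structure escapes this conflict.

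**Research objectives and contributions.** Our objective is to find the limit of all detection-time enhancements that store information about the corpus. We make three contributions.

- *An exact converse.* No scheme exceeds an explicit Gaussian frontier, even with unlimited computation and full knowledge of the model and the key (Theorem 1(i)).
- *An optimal signature.* A sequential encoder attains the whole frontier in expected polynomial time (Theorem 1(ii)).
- *The role of the vocabulary.* When the vocabulary size $q$ grows instead of $n$, the optimal order is $k=\lceil\ln N/\ln q\rceil$ and the factor $\rho^{-2k}$ becomes $\rho^{-k}$ (Theorem 2).

Sec. 2 reviews earlier work and Sec. 3 defines the model. Sec. 4 constructs the signature, Sec. 5 states the theorems, Sec. 6 evaluates the bounds, and Sec. 7 discusses their scope. The proofs are in the appendices.

## 2 Related Work

**Watermarks and retrieval.** We study the green-list family of Kirchenbauer et al. (2023). Optimal watermark tests are analyzed by Huang et al. (2023), Li et al. (2025) and He et al. (2026). Those detectors hold a key but no record of the generated texts. Krishna et al. (2023) showed empirically that storing and retrieving the outputs resists paraphrasing. Our frontier covers every combination of a weak watermark with bounded storage per text.

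**Approximate membership.** Without edits or a watermark, our problem is that of a Bloom filter (Bloom, 1970; Carter et al., 1978). Guo and Li (2026) show that its exact cost with two-sided error is the binary divergence $\mathrm{kl}(1-\beta\|\alpha)$ per item. Kirsch and Mitzenmacher (2006) introduced filters that tolerate edits. Goswami et al. (2017) bound their size when false negatives are forbidden. We know of no earlier exact bound with both edits and two-sided error.

**Testing from compressed data.** For one stored item, the problem is testing against independence (Ahlswede and Csiszár, 1986). For binary symmetric data the cost then scales as $\rho^{-2}$ (Sahasranand and Tyagi, 2018). Vu et al. (2021) treat exponentially many items, each compressed separately at a positive rate. Separate sketches combined by a union bound use order $\ln N$ bits per item. Our signatures encode the items jointly and use $O(1)$ bits per item.

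**Polynomial structure.** Capacities of order $n^k$ are familiar from higher-order associative memories (Baldi and Venkatesh, 1987). Kernel regression has a staircase at powers of the dimension (Ghorbani et al., 2021). Those results concern fixed architectures, whereas our converse concerns all data structures.

The converse decomposes polynomials into nearly Gaussian pieces. This idea is due to Kane (2012), De and Servedio (2014) and Herry et al. (2024). Jones (2026) gives a graded version and also discusses Borell's inequality. We prove the form that we need in Appendix A and claim no novelty for it. The use of Gaussian isoperimetry on product spaces follows Mossel et al. (2010).

**Sequential coding.** Our encoder follows Föllmer's entropy-optimal drift (see Lehec, 2013). It selects Gaussian increments from a shared codebook, as in Venkataramanan et al. (2014), Theis et al. (2022) and Ohayon et al. (2025).

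## 3 Preliminaries

Logarithms are natural. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. For a probability density $L$, put $\operatorname{Ent}L=\mathbb E[L\ln L]$. Constants $C$ do not depend on $n$ or $N$.

**Texts and edits.** Fix a vocabulary $\mathcal V$ of size $q\ge2$, a law $\pi$ on $\mathcal V$ with full support, and $\rho\in(0,1)$. Natural text has law $P_0=\pi^{\otimes n}$. An *edit* $Y$ of $X$ keeps each token independently with probability $\rho$ and otherwise redraws it from $\pi$. Put $Tf(x)=T_\rho f(x)=\mathbb E[f(Y)\mid X=x]$.

Choose an orthonormal basis $1,\chi_1,\dots,\chi_{q-1}$ of $L^2(\pi)$. Let $\mathcal H_d$ be the span of the products $\chi_{a_1}(x_{t_1})\cdots\chi_{a_d}(x_{t_d})$ over distinct positions. These spaces decompose $L^2(P_0)$ orthogonally, and $T$ acts on $\mathcal H_d$ as multiplication by $\rho^d$. Function norms refer to $P_0$. Hypercontractivity gives $\|f\|_p\le C_{p,d,\pi}\|f\|_2$ for $f$ of degree at most $d$ and $p<\infty$ (O'Donnell, 2014, Ch. 10).

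**Weak watermarks.** We fix the watermark key and a window length $h$. Watermarked text has the law $P_1$ with density

$$
\Lambda(x)=\prod_{t=1}^n\bigl(1+n^{-1/2}g_t(x)\bigr)
$$

with respect to $P_0$. Each $g_t$ depends only on the last $h$ tokens up to position $t$, satisfies $|g_t|\le C$, and has mean zero in $x_t$ when the earlier tokens are fixed. This covers green lists seeded by the position or by a bounded context, with bias of order $n^{-1/2}$. That is the scale at which the watermark z-score is of constant order. We write $\mathbb E_0,\mathbb E_1$ for expectations under $P_0,P_1$.

Let $g^{=d}$ be the component of $n^{-1/2}\sum_tg_t$ in $\mathcal H_d$. We assume that $\|g^{=d}\|_2\to\mu_d$, which always holds along a subsequence. Over the indices $d\le h$ with $\mu_d>0$, define

$$
U(x)=\bigl(g^{=d}(x)/\|g^{=d}\|_2\bigr)_d,\qquad \mu=(\mu_d)_d,\qquad \Theta=\operatorname{diag}(\rho^d),\qquad \zeta=|\Theta\mu| .
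$$

Thus $\zeta$ is the mean of the best watermark z-score after editing. Without a watermark, $U$ is empty and $\zeta=0$.

**Signature schemes.** The corpus $X_1,\dots,X_N$ is drawn independently from $P_1$. A *scheme* has a shared random seed, independent of the corpus. Its encoder maps the seed and the corpus to a binary string $S$ in a prefix-free set, which may depend on the seed. Its detector maps the seed and $S$ to an acceptance probability $\varphi_S:\mathcal V^n\to[0,1]$. Both may depend arbitrarily on $P_0$ and $P_1$. With $\ell(S)$ the length of $S$ in nats, define

$$
\mathrm{TPR}=\mathbb E\,\frac1N\sum_{i}T\varphi_S(X_i),\qquad
\mathrm{FPR}=\mathbb E\,\mathbb E_0\varphi_S,\qquad
\mathrm{MEM}=\frac{\mathbb E\,\ell(S)}N .
$$

Let $\Pi_n(\alpha,b)$ be the supremum of TPR over schemes with $\mathrm{FPR}\le\alpha$ and $\mathrm{MEM}\le b$. Signature filters, their bagged ensembles, Bloom filters and retrieval indexes are all schemes. The seed can be used to mix schemes, so $\Pi_n$ is concave.

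## 4 Method

### 4.1 The Gaussian Design Problem

Fix $k\ge1$ and put $r=\rho^k$. In the limit, a stored text is described by its watermark statistic $U\sim\mathcal N(\mu,I)$ and one further score $G$. The encoder can alter the law of $G$, and it pays the relative entropy of the alteration.

Formally, a *design* consists of a kernel $Q(\cdot\mid u)$ on $\mathbb R$ and a measurable threshold $\tau(u)\in[-\infty,\infty]$. Draw $G\sim Q(\cdot\mid U)$ and set

$$
U'=\Theta U+(I-\Theta^2)^{1/2}\xi_1,\qquad G'=rG+\sqrt{1-r^2}\,\xi_2 ,
$$

where $\xi_1,\xi_2$ are fresh standard Gaussians. The *power* of the design is $\mathbb P(G'\ge\tau(U'))$. Its *size* is the probability of the same event when $(U',G')$ is standard Gaussian. Its *cost* is $\mathbb E\,\mathrm{KL}(Q(\cdot\mid U)\,\|\,\mathcal N(0,1))$.

Let $\Pi^{(k)}(\alpha,b)$ be the supremum of the mean power over finite mixtures of designs with mean size at most $\alpha$ and mean cost at most $b$.

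Write $\psi_\tau(u,z)=\mathbb P(G'\ge\tau(U')\mid U=u,G=z)$, and let $\xi$ be a standard normal variable. By the Gibbs principle $\ln\mathbb E e^f=\max_L\{\mathbb E[Lf]-\operatorname{Ent}L\}$, the supremum of $\text{power}-\lambda\,\text{cost}-\nu\,\text{size}$ for $\lambda,\nu>0$ equals

$$
\Psi(\lambda,\nu)=\sup_\tau\Bigl\{\lambda\,\mathbb E_U\ln\mathbb E_\xi\, e^{\psi_\tau(U,\xi)/\lambda}-\nu\,\mathrm{size}(\tau)\Bigr\}. \tag{1}
$$

By dominated convergence, it suffices to use bounded continuous $\tau$.

### 4.2 Signature Generation

Fix $\lambda>0$ and a bounded continuous $\tau$. Put $D=\binom nk$ and $\chi=\chi_1$. We use one feature for each set of $k$ positions, adjacent or not:

$$
v(x)=D^{-1/2}\Bigl(\prod_{t\in B}\chi(x_t)\Bigr)_{|B|=k}\in\mathbb R^D .
$$

Let $v_i=v(X_i)$ and $K=(\langle v_i,v_j\rangle)_{i,j\le N}$. If $\|K-I\|>1/2$, the encoder stores a failure flag and the detector rejects everything. Otherwise, define

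$$
H_s(u,z)=\ln\mathbb E\exp\bigl(\psi_\tau(u,z+\sqrt{1-s}\,\xi)/\lambda\bigr),\qquad 0\le s\le1 .
$$

The encoder starts from scores $Z_1=\dots=Z_N=0$ and runs $m=\lceil N/\sqrt{\ln N}\rceil$ rounds. The seed supplies independent candidates $w_{j,l}\sim\mathcal N(0,I_D)$. Round $j=0,\dots,m-1$ has three steps.

1. Compute $a_i=\partial_zH_{j/m}(U(X_i),Z_i)$ and $y=\sum_ia_iv_i$. Put $\theta_j=|y|/\sqrt m$ and $e=y/|y|$. If $y=0$, take $e=v_1/|v_1|$.
2. Find the first index $l_j\ge1$ with $\langle w_{j,l_j},e\rangle\ge\theta_j$, and append its Elias delta code to the signature.
3. Add $m^{-1/2}\langle w_{j,l_j},v_i\rangle$ to each $Z_i$.

The detector recovers $w=m^{-1/2}\sum_jw_{j,l_j}$ from the indices. It accepts a text $x$ when

$$
\langle w,v(x)\rangle\ge\tau(U(x)).
$$

On natural text the left side is asymptotically standard normal. The detector is therefore a z-test whose threshold depends on the watermark evidence.

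## 5 Asymptotic Memory Analysis

### 5.1 Long Texts over a Fixed Vocabulary

**Theorem 1.** *Fix $k\ge1$, $\alpha\in(0,1)$ and $b>0$, and let $n,N\to\infty$.*

*(i) If $N/(n^{k-1}\ln n)\to\infty$, then $\limsup\Pi_n(\alpha,b)\le\Pi^{(k)}(\alpha,b)$.*

*(ii) If $N\ln n/n^k\to0$, then $\liminf\Pi_n(\alpha,b)\ge\Pi^{(k)}(\alpha,b)$. Mixtures of finitely many schemes from Sec. 4.2 come within any fixed $\varepsilon>0$ of this value, in expected polynomial time.*

*When both conditions hold,*

$$
\lim\Pi_n(\alpha,b)=\Pi^{(k)}(\alpha,b)=\inf_{\lambda,\nu>0}\{\Psi(\lambda,\nu)+\lambda b+\nu\alpha\}. \tag{2}
$$

The running time counts real arithmetic, access to the seed, and evaluations of the fixed functions $\tau$ and $\partial_zH$ as unit operations. The mixing weights may depend on $n$.

The limit depends on the corpus size only through $k$. It depends on the watermark and the token law only through $\mu$.

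### 5.2 The Exchange Rate between Watermark and Memory

For $0<\alpha<1-\beta<1$, let $b_k(\alpha,\beta)=\inf\{b>0:\Pi^{(k)}(\alpha,b)\ge1-\beta\}$.

**Corollary 1.** *(a) The frontier $\Pi=\Pi^{(k)}(\alpha,b)$ satisfies*

$$
\Phi\Bigl(\sqrt{\zeta^2+2\rho^{2k}b}-z_\alpha\Bigr)\le\Pi\le\Phi(\zeta-z_\alpha)+\rho^k\sqrt{b/2},
\qquad \mathrm{kl}(\Pi\|\alpha)\le\frac{\zeta^2}2+\rho^{2k}b .
$$

*(b) The optimal memory satisfies*

$$
\Bigl[\mathrm{kl}(1-\beta\|\alpha)-\frac{\zeta^2}2\Bigr]_+\le\rho^{2k}\,b_k(\alpha,\beta)\le\Bigl[\frac{(z_\alpha+z_\beta)^2-\zeta^2}2\Bigr]_+ , \tag{3}
$$

*and $b_k(\alpha,\beta)\sim(1-\beta)\rho^{-2k}\ln(1/\alpha)$ as $\alpha\to0$.*

*(c) If $\ln N/\ln n\to\infty$, then $\Pi_n(\alpha,b)\to\Phi(\zeta-z_\alpha)$ for every fixed $b$. This is the power of the watermark alone.*

### 5.3 Large Vocabularies

Now fix $n$, let $\pi$ be uniform, omit the watermark, and let $q\to\infty$. Write $b_{n,q}(\alpha,\beta)$ for the infimum of MEM over schemes with $\mathrm{FPR}\le\alpha$ and $\mathrm{TPR}\ge1-\beta$.

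**Theorem 2.** *Fix $k\ge1$ and $0<\alpha<1-\beta<1$.*

*(i) If $N/q^{k-1}\to\infty$, then for every $n$,*

$$
\liminf_{q\to\infty}b_{n,q}(\alpha,\beta)\ge\rho^{-k}\,\mathrm{kl}(1-\beta\|\alpha).
$$

*(ii) Suppose that $N/q^k\to0$, and let $\varepsilon>0$. There are $n_0$ and $C$, independent of $\alpha$, such that for $n\ge n_0$ a scheme that stores hashes of contiguous $k$-grams gives*

$$
\limsup_{q\to\infty}b_{n,q}(\alpha,\beta)\le(1+\varepsilon)(1-\beta)\rho^{-k}\ln(1/\alpha)+C .
$$

The two bounds agree to first order as $\alpha\to0$. The construction is a form of classical $k$-gram fingerprinting (Broder, 1997). The new statement is that no data structure improves on it to first order.

## 6 Numerical Evaluation

Table 1 evaluates (3) at the threshold $z_\alpha=4$ used by Hong et al. (2026), with $\rho=0.7$ and a target TPR of 99%. A watermark with $\zeta=2.7$ has a TPR of about 10% on its own. The entries bound the limit in Theorem 1 and are not measurements on real text.

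**Table 1.** Lower and upper bounds on the optimal memory, in bits per text.

| Corpus size, up to logarithmic factors | Order $k$ | No watermark | $\zeta=2.7$ |
|---|---|---|---|
| $1\ll N\ll n$ | 1 | 30–59 | 19–49 |
| $n\ll N\ll n^2$ | 2 | 61–121 | 39–99 |
| $n^2\ll N\ll n^3$ | 3 | 125–246 | 80–201 |

## 7 Discussion and implications

### 7.1 Theoretical implications

In the divergence bound of Corollary 1(a), a stored nat is worth $\rho^{2k}$ nats after editing. A nat of watermark evidence of degree one is worth $\rho^2$, whatever the corpus size. Storage can thus replace a weak watermark at every polynomial scale, at an exchange rate that worsens geometrically in $k$. Beyond polynomial scale, bounded storage per text cannot replace it at all.

### 7.2 Practical implications

Both theorems give the same rule for the order of a signature: use the smallest order whose features far outnumber the texts. Over a small vocabulary there are few contiguous patterns of a given order, so the optimal signature combines distant tokens. Over a large vocabulary, contiguous patterns suffice.

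A learned filter may also help by estimating the model or the key. We give that knowledge to the detector for free, so the frontier measures the further value of remembering individual texts.

### 7.3 Limitations and future directions

Natural tokens are independent in our model, and Theorem 1 does not cover Exp-style sampling. The lower bounds apply to any scheme whose guarantees include this model. The constructions are proved only for random substitutions, and not for insertions, deletions or adaptive attacks.

The converses use compactness and give no rate of convergence. We leave open the transitions at $N\approx n^k$ and the regime in which $n$ and $q$ grow together. Finally, a query evaluates $\binom nk$ features, so the optimal detector is polynomial but not lightweight.

## Appendix A. Gaussian Structure of Low-Degree Statistics

Limits in this appendix are taken along a fixed nonprincipal ultrafilter on $n$. Sequential limit theorems apply to such limits, because any finite list of ultralimits is realized along a subsequence.

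Let $\mathbf H_d$ be the Hilbert space of $L^2$-bounded sequences $f_n\in\mathcal H_d$, with inner product $\lim\langle f_n,f_n'\rangle$, modulo null sequences. Put $\mathbf H_{\le d}=\bigoplus_{j\le d}\mathbf H_j$. By hypercontractivity, multiplication $\mathbf H_{\le a}\times\mathbf H_{\le b}\to\mathbf H_{\le a+b}$ is well defined and continuous.

A *token variable* is a sequence $\chi_a(x_{t_n})$. An element of $\mathbf H_1$ is *primitive* if it is orthogonal to all token variables. For $d\ge2$, an element of $\mathbf H_d$ is *primitive* if it is orthogonal to all products $f'f''$ with $f'\in\mathbf H_a$, $f''\in\mathbf H_{d-a}$ and $0<a<d$.

**Proposition 1.** *The products of token variables and primitives of total degree at most $d$ span a dense subspace of $\mathbf H_{\le d}$.*

*Proof.* The case $d=0$ is trivial. By induction and continuity of multiplication, the closed span contains $\mathbf H_{\le d-1}$ and all the products $f'f''$ above. It also contains the token variables. An element orthogonal to the span therefore lies in $\mathbf H_d$ and is primitive. It then belongs to the span, so it is zero. ∎

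Write $f\in\mathcal H_d$ as $\sum\hat f(i_1,\dots,i_d)\chi_{i_1}\cdots\chi_{i_d}$, where $\chi_{(t,a)}=\chi_a(x_t)$. The tensor $\hat f$ is symmetric and vanishes when a position repeats. Grouping $a$ indices against the other $d-a$ turns it into a matrix $\hat f_{(a)}$. For $f'\in\mathcal H_a$ and $f''\in\mathcal H_{d-a}$,

$$
\mathbb E_0[ff'f'']=d!\,\langle\hat f,\hat f'\otimes\hat f''\rangle ,
$$

since a nonzero term must cover each of the $d$ positions exactly once. Singular vectors of $\hat f_{(a)}$ with nonzero singular value are themselves symmetric and vanish on repeated positions. Hence, for $d\ge2$, $f$ is primitive exactly when $\|\hat f_{(a)}\|_{\rm op}\to0$ for all $0<a<d$. For $d=1$, it is primitive exactly when its largest coefficient tends to zero.

Each coordinate of $U$ is primitive. Its coefficients are $O(n^{-1/2})$, and each of these matrices has $O(1)$ nonzero entries per row and column.

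**Proposition 2.** *Let $W(x)$ list the tokens at finitely many distinct positions and finitely many orthonormal primitives, including the coordinates of $U$.*

*(a) If $X\sim P_0$ and $Y$ is its edit, then $(W(X),W(Y))$ converges in law to a family of independent coordinate pairs. A token gives an edited token pair. A primitive of degree $d$ gives a pair of standard normal variables with correlation $\rho^d$.*

*(b) Let $T_\infty$ be the conditional expectation operator of this limit. For bounded continuous $F$,*

$$
\|T(F\circ W)-(T_\infty F)\circ W\|_2\to0 .
$$

*(c) We have $\|\Lambda\|_2\le C$. Under $P_1$, the vector $W(X)$ has the same limit as under $P_0$, except that $U$ is shifted by $\mu$.*

*Proof.* (a) The influence of a position is the squared norm of the terms that contain it. For a primitive, the largest influence tends to zero, because it is at most $C\|\hat f_{(1)}\|_{\rm op}^2$, or $C\max\hat f^2$ when $d=1$. We may therefore delete the terms that contain a listed position. The tokens are then independent of the primitives.

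Write $\chi_a(Y_t)=\rho\chi_a(X_t)+\sqrt{1-\rho^2}\,\chi'_{t,a}$. For each $t$, the variables $\chi_a(X_t)$ and $\chi'_{t,a}$ are centered and orthonormal. We use two published results.

- For a multilinear polynomial of bounded degree and variance with vanishing influences, independent orthonormal families on a fixed finite space may be replaced by independent standard Gaussians without changing the limit law (Mossel et al., 2010, Theorem 3.18).
- Elements of fixed Wiener chaoses are jointly asymptotically Gaussian if their covariances converge and their nontrivial self-contractions tend to zero (Nualart and Peccati, 2005; Peccati and Tudor, 2005).

Apply the first result to each linear combination of the primitives evaluated at $X$ and $Y$. The second then applies, because the contraction norms satisfy

$$
\|\hat f_{(a)}^{\top}\hat f_{(a)}\|_{\rm HS}\le\|\hat f_{(a)}\|_{\rm op}\|\hat f\|_{\rm HS}\to0 .
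$$

The covariances follow from $Tf=\rho^df$.

(b) Expand the squared norm and use $T^2=T_{\rho^2}$. By (a), applied with $\rho$ and with $\rho^2$, each of the three inner products tends to $\mathbb E(T_\infty F)^2$.

(c) Integrating the tokens from last to first gives $\mathbb E_0\Lambda^2\le(1+C/n)^n$. Next,

$$
\ln\Lambda=n^{-1/2}\sum_tg_t-\frac1{2n}\sum_tg_t^2+O(n^{-1/2}).
$$

The $g_t$ are orthogonal, and those at distance at least $h$ are independent. So $n^{-1}\sum_tg_t^2\to|\mu|^2$ in probability, and $\Lambda-\exp(\langle\mu,U\rangle-|\mu|^2/2)\to0$ in probability. Uniform integrability of $\Lambda$ and (a) finish the proof. ∎

For $W=U$, these statements hold along every ultrafilter and hence as ordinary limits.

## Appendix B. The Converse

Assume that $N/(n^{k-1}\ln n)\to\infty$, and fix $\lambda,\nu>0$. We split $T\varphi$ into a part $c$ that is too simple to overfit and a remainder that is charged to memory. For $[0,1]$-valued functions $\varphi$ and $c$, put

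$$
J(\varphi,c)=\lambda\ln\mathbb E_1e^{(T\varphi-c)/\lambda}+\mathbb E_1c-\nu\,\mathbb E_0\varphi .
$$

**Proposition 3.** *For every finite family $\mathcal C$ of $[0,1]$-valued functions and every scheme,*

$$
\mathrm{TPR}-\lambda\,\mathrm{MEM}-\nu\,\mathrm{FPR}\le\sup_\varphi\min_{c\in\mathcal C}J(\varphi,c)+\sqrt{\frac{\ln|\mathcal C|}{2N}} .
$$

*Proof.* Condition on the seed. For each string $s$, let $c_s$ minimize $J(\varphi_s,\cdot)$ over $\mathcal C$, and put

$$
\Xi_s=\frac1\lambda\sum_i(T\varphi_s-c_s)(X_i)-N\ln\mathbb E_1e^{(T\varphi_s-c_s)/\lambda}.
$$

Then $\mathbb Ee^{\Xi_s}=1$. Kraft's inequality gives $\mathbb Ee^{\Xi_S-\ell(S)}\le\sum_se^{-\ell(s)}\le1$. By Jensen's inequality, $\mathbb E\,\Xi_S\le\mathbb E\,\ell(S)$. Hoeffding's maximal inequality gives

$$
\mathbb E\max_{c\in\mathcal C}\Bigl(\frac1N\sum_ic(X_i)-\mathbb E_1c\Bigr)\le\sqrt{\frac{\ln|\mathcal C|}{2N}} .
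$$

Multiply the bound on $\mathbb E\,\Xi_S$ by $\lambda/N$, add the last inequality with $c=c_S$, and average over the seed. ∎

**Proposition 4.** *There are families $\mathcal C_n$ with $\ln|\mathcal C_n|=o(N)$ and*

$$
\limsup_n\ \sup_\varphi\min_{c\in\mathcal C_n}J(\varphi,c)\le\Psi(\lambda,\nu).
$$

*Proof.* *Step 1 (the family).* Let $\mathcal G_n(M)$ consist of the functions $\Gamma(A(x),U(x))$ of the following form. The vector $A$ lists at most $M$ tokens and at most $M$ polynomials of degree below $k$ and norm at most 2. For each value of the token arguments, $\Gamma$ is $[0,1]$-valued, $M$-Lipschitz and supported in the ball of radius $M$.

There are $n^{O(M)}$ choices of positions. Each polynomial has $O(n^{k-1})$ coefficients, which we can round to inverse-polynomial accuracy. The functions $\Gamma$ form a totally bounded set. Hence $\mathcal G_n(M)$ has a $1/M$-net in the uniform norm whose size has logarithm $O_M(n^{k-1}\ln n)$. Let $\mathcal C_n$ be this net for $M=M_n$, where $M_n\to\infty$ so slowly that $\ln|\mathcal C_n|=o(N)$.

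It now suffices to take any sequence $\varphi=\varphi_n$ and any nonprincipal ultrafilter, and to show that $\lim\min_cJ(\varphi,c)\le\Psi$. The functional $J$ is Lipschitz in $T\varphi$ and $c$ for the norm of $L^1(P_1)$. By Proposition 2(c), that norm is at most $C\|\cdot\|_2$.

*Step 2 (finitely many coordinates).* Fix $\varepsilon>0$. For $\sigma<1$ close to 1,

$$
\|T\varphi-TT_\sigma\varphi\|_2\le\sup_d\rho^d(1-\sigma^d)\le\varepsilon .
$$

The function $T_\sigma\varphi$ is $[0,1]$-valued and has the same mean as $\varphi$. It is within $\varepsilon$ of a polynomial whose degree does not depend on $n$. By Proposition 1, it is within $2\varepsilon$ of a fixed polynomial in finitely many token variables and primitives.

Add the coordinates of $U$ to these primitives and orthonormalize within each degree, starting from $U$. Clip the polynomial to $[0,1]$, which only reduces the error. We obtain $W$ as in Proposition 2 and a continuous $F$ with values in $[0,1]$. Replacing $\varphi$ by $F\circ W$ changes $J$ by $O(\varepsilon)$ in the limit.

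Write $W=(A,U,G)$. Here $A$ holds the tokens and the other primitives of degree below $k$, and $G$ holds the other primitives of degree at least $k$. Define

$$
\Gamma(a,u)=\lambda\ln\mathbb E_G\exp\bigl(T_\infty F(a,u,G)/\lambda\bigr)\in[0,1],
$$

with $G$ standard Gaussian. For $c=\Gamma(A,U)$, Proposition 2 shows that the first term of $J(F\circ W,c)$ tends to zero. Thus

$$
\lim J(F\circ W,c)=\mathbb E\,\Gamma(A,U)-\nu\,\mathbb EF. \tag{4}
$$

Here $U\sim\mathcal N(\mu,I)$ in the first expectation, and the second is taken under the unshifted limit law.

Approximate $\Gamma$ within $\varepsilon$ in $L^1$ by a compactly supported Lipschitz function with values in $[0,1]$. This gives a member of $\mathcal G_n(M)$ for a fixed $M$, which is within $o(1)$ of $\mathcal C_n$. It remains to bound (4) by $\Psi$.

*Step 3 (removing $A$).* The function $T_\infty F(a,\cdot,\cdot)$ is an average, over the edited value $a'$, of the noise operator applied to $F(a',\cdot,\cdot)$. The map $f\mapsto\lambda\ln\mathbb Ee^{f/\lambda}$ is convex. Also, $A$ is independent of $U$, and its edit has the same law as $A$. So (4) is at most an average of the same quantity for the functions $F(a',\cdot,\cdot)$. We may therefore assume that $F$ depends only on $(U,G)$.

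Every coordinate of $G$ has correlation $\rho^d=r\rho^{d-k}$ with $d\ge k$. Absorb the noise of correlation $\rho^{d-k}$ into $F$. This keeps $F$ in $[0,1]$ and preserves each mean $\mathbb E_GF(u,G)$. We may thus assume that all these correlations equal $r$. If $G$ is empty, add an unused coordinate.

*Step 4 (isoperimetry).* Define $\tau$ by $\Phi(-\tau(u))=\mathbb E_GF(u,G)$, so that $\mathrm{size}(\tau)=\mathbb EF$.

We use the inequality of Borell (1985). For $r$-correlated standard Gaussian vectors $G,G'$ and $[0,1]$-valued functions $f_1,f_2$ with given means, $\mathbb Ef_1(G)f_2(G')$ is maximized by indicators of halfspaces $\{G_1\ge s_1\}$ and $\{G_1'\ge s_2\}$.

Fix $u$, and let $L$ be the probability density proportional to $\exp(T_\infty F(u,\cdot)/\lambda)$. Let $L^*$ be the nondecreasing function on $\mathbb R$ for which $L^*(\xi)$ has the law of $L(G)$. Apply Borell's inequality to each level set $\{L>s\}$ and each $F(u',\cdot)$. Integrating over $s$ and over the law of $U'$ given $U=u$ yields

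$$
\mathbb E[L(G)\,T_\infty F(u,G)]\le\mathbb E[L^*(\xi)\,\psi_\tau(u,\xi)] .
$$

Since $\operatorname{Ent}L^*=\operatorname{Ent}L$, the Gibbs principle gives

$$
\Gamma(u)=\mathbb E[L\,T_\infty F(u,\cdot)]-\lambda\operatorname{Ent}L\le\lambda\ln\mathbb Ee^{\psi_\tau(u,\xi)/\lambda}.
$$

By (1), the quantity (4) is at most $\Psi$. Let $\varepsilon\to0$. ∎

## Appendix C. Analysis of the Signature

Assume that $N\to\infty$ and $N\ln n/n^k\to0$, so that $N\ln N/D\to0$. Let $Y_i$ be independent edits of the $X_i$, and put $K'=(\langle v(Y_i),v_j\rangle)_{i,j}$.

**Proposition 5.** *In operator norm, $\mathbb E\|K-I\|\to0$ and $\mathbb E\|K'-rI\|\to0$. Also, $\max_i\bigl||v(Y_i)|^2-1\bigr|\to0$ in probability.*

*Proof.* Since $\chi$ is bounded, we have $|v|\le C$ and

$$
\langle v(x),v(y)\rangle=\Bigl(\frac1n\sum_t\chi(x_t)\chi(y_t)\Bigr)^k+O(1/n).
$$

For a natural text and its edit, Hoeffding's inequality makes each fixed deviation of these averages exponentially unlikely in $n$. This remains true under $P_1$, by Cauchy–Schwarz and $\|\Lambda\|_2\le C$. A union bound proves the last claim and handles both diagonals.

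For the off-diagonal part we follow the decoupling argument of Vershynin (2012, Sec. 5.5). Let $v_i'$ be either $v_i$ or $v(Y_i)$, and put $\Delta_{ij}=\langle v_i',v_j\rangle\mathbf 1_{i\ne j}$. The densities $\Lambda$ and $T\Lambda$ are bounded in $L^2$. Cauchy–Schwarz and hypercontractivity therefore give, for both choices and every fixed $a\in\mathbb R^D$,

$$
\mathbb E\langle v_i',a\rangle^4\le C|a|^4/D^2 . \tag{5}
$$

Given $v_i'$, the variables $\Delta_{ij}^2$ are independent, with mean at most $C/D$ and variance at most $C/D^2$. Hence

$$
\mathbb E\max_i\sum_j\Delta_{ij}^2\le CN/D+(N\cdot CN/D^2)^{1/2}\le CN/D .
$$

For a uniformly random set $R\subseteq[N]$, we have $\Delta=4\,\mathbb E_R\Delta_{R,R^c}$, where each block is padded with zeros. Given $R$ and the texts outside $R$, the rows of the block are i.i.d. By (5), their second moment matrix $\Sigma$ has norm at most $C\|K_{R^c,R^c}\|/D$.

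Vershynin (2012, Theorem 5.48) bounds the expected norm of a matrix with at most $N$ such rows by

$$
\sqrt{N\|\Sigma\|}+C\bigl(\ln N\cdot\mathbb E\max_i|\text{row}_i|^2\bigr)^{1/2}.
$$

Averaging gives

$$
\mathbb E\|\Delta\|\le C\sqrt{N\,\mathbb E\|K\|/D}+C\sqrt{N\ln N/D}.
$$

For $v_i'=v_i$ we have $\mathbb E\|K\|\le C+\mathbb E\|\Delta\|$, which forces $\mathbb E\|K\|=O(1)$. So $\mathbb E\|\Delta\|\to0$ for both choices. ∎

**Proposition 6.** *The scheme of Sec. 4.2 runs in expected polynomial time and satisfies*

$$
\mathrm{FPR}\to\mathrm{size}(\tau),\qquad
\liminf\,(\mathrm{TPR}-\lambda\,\mathrm{MEM})\ge\lambda\,\mathbb E_U\ln\mathbb E_\xi\, e^{\psi_\tau(U,\xi)/\lambda}.
$$

*Proof.* The failure flag has probability $o(1)$. In Steps 1–3, condition on a corpus with $\kappa=\|K-I\|\le1/2$, and write $U_i=U(X_i)$.

All $z$-derivatives of $\psi_\tau$ are uniformly bounded, because $r<1$. The function $e^H\ge1$ solves the backward heat equation. So $H$ has bounded derivatives of all orders in $(s,z)$, and

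$$
\partial_sH+\tfrac12\partial_z^2H=-\tfrac12(\partial_zH)^2 . \tag{6}
$$

In particular, $\theta_j^2=a^\top Ka/m\le CN/m\le C\sqrt{\ln N}$.

*Step 1 (length and time).* Given the past, $l_j$ is geometric with mean

$$
1/\Phi(-\theta_j)\le C(1+\theta_j)e^{\theta_j^2/2}=N^{o(1)}.
$$

This proves the time bound. The Elias code of $l$ takes at most $\ln l+2\ln(1+\ln l)+C$ nats. By Jensen's inequality,

$$
\mathbb E\,\ell(S)\le\tfrac12\sum_j\mathbb E\theta_j^2+O(m\ln\ln N)=\tfrac12\sum_j\mathbb E\theta_j^2+o(N). \tag{7}
$$

*Step 2 (potential).* Given the past, the selected candidate is $\eta e$ plus an independent standard Gaussian vector in $e^\perp$. Here $\eta$ is a standard normal variable conditioned on $\eta\ge\theta_j$, so $\mathbb E\eta^p\le C(1+\theta_j)^p$ for $p\le3$.

Let $\delta_i$ be the increment of $Z_i$. Since $\sum_i\langle v_i,e\rangle^2\le\|K\|\le3/2$, we have

$$
\sum_ia_i\delta_i=\theta_j\eta\ge\theta_j^2,\qquad
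\sum_i\Bigl|\mathbb E\delta_i^2-\frac1m\Bigr|\le C\,\frac{\kappa N+N/m}m,\qquad
\sum_i\mathbb E|\delta_i|^3\le\frac{CN}{m^{3/2}} .
$$

Consider the potential $\sum_iH_{j/m}(U_i,Z_i)$. Expand its increment by Taylor's formula, with remainder $O(|\delta_i|^3+m^{-3/2})$ in each term. By (6), its expected increase in round $j$ is at least

$$
\theta_j^2-\frac{|a|^2}{2m}-C(\kappa+m^{-1/2})\frac Nm\ \ge\ \frac{\theta_j^2}2-C'(\kappa+m^{-1/2})\frac Nm .
$$

Sum over the rounds, and use (7) and $H_1=\psi_\tau/\lambda$. The final scores satisfy

$$
\frac1N\sum_i\mathbb E\,\psi_\tau(U_i,Z_i)-\frac\lambda N\,\mathbb E\,\ell(S)\ge\frac\lambda N\sum_iH_0(U_i,0)-C\kappa-o(1). \tag{8}
$$

*Step 3 (the weight vector).* The components in $e^\perp$ contribute a martingale to the vector $Z$, with expected squared norm at most $\operatorname{tr}K\le CN$. Each of the $m$ components along $e$ contributes a vector of $L^2$ norm at most $C\sqrt N/m$. Hence $\mathbb E|Z|^2\le CN$.

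Use superscripts $\parallel$ and $\perp$ for the projections onto the span of the $v_i$ and onto its complement. Since $Z_i=\langle w,v_i\rangle$, we have $|w^\parallel|^2=Z^\top K^{-1}Z$, and so $\mathbb E|w^\parallel|^2\le CN$.

The indices $l_j$ depend on the candidates only through their parallel parts. Therefore $w^\perp$ is standard Gaussian on the complement and independent of $w^\parallel$. Given the corpus, $w^\parallel$ and a query $x$ drawn independently of the seed, the acceptance probability is

$$
\Phi\Bigl(\frac{\langle w^\parallel,v(x)\rangle-\tau(U(x))}{|v(x)^\perp|}\Bigr). \tag{9}
$$

*Step 4 (natural queries).* We have $\mathbb E_0vv^\top=I/D$. So $\langle w^\parallel,v(x)\rangle^2$ and $|v(x)^\parallel|^2$ both have mean $O(N/D)=o(1)$, while $|v(x)|\to1$ in probability. By (9) and Proposition 2(a), $\mathrm{FPR}\to\mathrm{size}(\tau)$.

*Step 5 (edited queries).* Put $d_i=v(Y_i)-rv_i$. Any vector $y=\sum_jc_jv_j$ has $|c|^2\le2|y|^2$, and so

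$$
\sum_i\langle d_i,y\rangle^2=|(K'-rK)c|^2\le2\|K'-rK\|^2|y|^2 .
$$

Apply this to $w^\parallel$ and to an orthonormal basis of the span. By Proposition 5, both $N^{-1}\sum_i\langle d_i,w^\parallel\rangle^2$ and $N^{-1}\sum_i|d_i^\parallel|^2$ tend to zero in probability. The same proposition gives $|d_i|^2\to1-r^2$, uniformly in $i$, in probability.

For a uniformly random $i$, the value of (9) at $Y_i$ thus differs by $o(1)$ in probability from $F_{Z_i}(U(Y_i))$, where

$$
F_z(u)=\Phi\bigl((rz-\tau(u))/\sqrt{1-r^2}\bigr),\qquad T_\infty F_z=\psi_\tau(\cdot,z).
$$

Since $\tau$ is bounded, the family $\{F_z:z\in\mathbb R\}$ is totally bounded in the uniform norm. Proposition 2(b,c) then gives

$$
\mathbb E_1\sup_z\bigl|T(F_z\circ U)-\psi_\tau(U,z)\bigr|\to0 .
$$

Given the corpus, the edits are independent of $Z$. Hence $\mathrm{TPR}=N^{-1}\sum_i\mathbb E\psi_\tau(U_i,Z_i)+o(1)$. Finally, average (8) over the corpus and apply Proposition 2(c) to the bounded continuous function $H_0(\cdot,0)$. ∎

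## Appendix D. Proofs of Theorem 1 and Corollary 1

### D.1 Proof of Theorem 1

A concave nondecreasing function $f:[0,1]\times[0,\infty)\to[0,1]$ has a supporting plane at the interior point $(\alpha,b)$. Its slopes satisfy $0\le\nu_0\le1/\alpha$ and $0\le\lambda_0\le1/b$. For all $\lambda\ge\lambda_0$, $\nu\ge\nu_0$ and $(\alpha',b')$,

$$
f(\alpha',b')-\lambda b'-\nu\alpha'\le f(\alpha,b)-\lambda_0b-\nu_0\alpha . \tag{10}
$$

Take $f=\Pi^{(k)}$. The supremum of the left side is $\Psi(\lambda,\nu)$. Letting $(\lambda,\nu)$ decrease to $(\lambda_0,\nu_0)$ shows that the infimum in (2) is at most $\Pi^{(k)}(\alpha,b)$. The reverse inequality holds by definition. This proves the second equality in (2).

(i) Propositions 3 and 4 give $\limsup\Pi_n(\alpha,b)\le\Psi(\lambda,\nu)+\lambda b+\nu\alpha$ for all $\lambda,\nu>0$. Take the infimum.

(ii) Consider the finitely many pairs $(\lambda,\nu)$ of positive multiples of $\varepsilon$ with $\lambda\le1/b+\varepsilon$ and $\nu\le1/\alpha+\varepsilon$. For each pair, choose a bounded continuous $\tau$ within $\varepsilon$ of the supremum in (1). Let $f_n$ be the frontier of all mixtures of the resulting schemes and the scheme that stores nothing and always rejects.

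Apply (10) to $f_n$, at a grid point that exceeds its slopes by at most $\varepsilon$. Proposition 6 gives

$$
\Psi(\lambda,\nu)-\varepsilon-o(1)\le f_n(\alpha,b)-\lambda b-\nu\alpha+\varepsilon(b+\alpha).
$$

Thus $f_n(\alpha,b)\ge\Pi^{(k)}(\alpha,b)-\varepsilon(1+b+\alpha)-o(1)$. ∎

### D.2 Proof of Corollary 1

(a) The kernel $Q=\mathcal N(\sqrt{2b},1)$ has cost $b$. Under it, $(U',G')$ is a standard Gaussian vector shifted by a vector of length $\sqrt{\zeta^2+2r^2b}$. The likelihood ratio test gives the lower bound.

Gaussian noise with correlation $r$ contracts relative entropy to $\mathcal N(0,1)$ by the factor $r^2$. This is the entropy decay form of the logarithmic Sobolev inequality (Gross, 1975). In any design, $G'$ and $U'$ are independent given $U$. By convexity,

$$
\mathrm{KL}\bigl(\operatorname{law}(U',G')\,\big\|\,\mathcal N(\Theta\mu,I)\otimes\mathcal N(0,1)\bigr)\le r^2\,\mathrm{cost}.
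$$

Under the product law, a test of size $a$ has power at most $\Phi(\zeta-z_a)$ by the Neyman–Pearson lemma. Pinsker's inequality gives the upper bound for a single design.

The divergence of $(U',G')$ from the standard Gaussian law is larger by exactly $\zeta^2/2$. Data processing gives the bound on $\mathrm{kl}$. Both bounds pass to mixtures, since $\Phi(\zeta-z_a)$ and $\sqrt b$ are concave and $\mathrm{kl}$ is jointly convex.

(b) Inequality (3) follows from (a). Its left side is at least $(1-\beta)\ln(1/\alpha)-C$. For the matching upper bound, fix $0<\varepsilon<\beta$. With probability $(1-\beta)/(1-\varepsilon)$, use the shifted design with power at least $1-\varepsilon$. Otherwise reject at no cost. Now use $z_\alpha^2/2\sim\ln(1/\alpha)$ and let $\varepsilon\to0$.

(c) Theorem 1(i) applies for every $k$, so the upper bound in (a) gives $\limsup\Pi_n\le\Phi(\zeta-z_\alpha)$. By Proposition 2, thresholding $\langle\Theta\mu,U\rangle$ attains this value with no memory. If $\zeta=0$, a random guess attains it. ∎

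## Appendix E. Proof of Theorem 2

### E.1 Lower bound

Here $P_1=P_0$. Define the concave nondecreasing function $f(\alpha,b)=\max\{p:\mathrm{kl}(p\|\alpha)\le\rho^kb\}$. The supremum of $f(\alpha,b)-\lambda b-\nu\alpha$ is

$$
\Psi'(\lambda,\nu)=\sup_{p,a\in[0,1]}\{p-\lambda\rho^{-k}\mathrm{kl}(p\|a)-\nu a\}.
$$

We prove Proposition 4 with $\Psi'$ in place of $\Psi$. Proposition 3 and (10) then bound the limiting TPR by $f(\alpha,b)$, which gives part (i).

Let $\mathcal G_q(M)$ consist of the $[0,1]$-valued functions of at most $M$ indicators, each depending on fewer than $k$ positions. It has a uniform $1/M$-net whose size has logarithm $O_M(q^{k-1})$. As before, let $M$ grow slowly.

Take a sequence of tests and pass to the ultraproduct of the spaces $\mathcal V^n$ with its Loeb measure. Bounded sequences of functions become measurable functions, averages become integrals, and Fubini's theorem holds across any split of the positions (Elek and Szegedy, 2012).

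For $B\subseteq[n]$, let $\mathcal F_B$ be generated by the ultraproducts of sets that depend only on the positions in $B$. For a down-closed family $\mathcal D$, put $\mathcal F_{\mathcal D}=\bigvee_{B\in\mathcal D}\mathcal F_B$ and $\mathcal D|R=\{B\in\mathcal D:B\subseteq R\}$. Every bounded $\mathcal F_R$-measurable function $u$ satisfies

$$
\mathbb E[u\mid\mathcal F_{\mathcal D}]=\mathbb E[u\mid\mathcal F_{\mathcal D|R}] . \tag{11}
$$

Indeed, take a finite intersection of generators of $\mathcal F_{\mathcal D}$ and fix the tokens outside $R$. The resulting section lies in $\mathcal F_{\mathcal D|R}$. By Fubini, $u-\mathbb E[u\mid\mathcal F_{\mathcal D|R}]$ integrates to zero over the intersection, which proves (11).

Let $\mathcal D_0$ be the family of sets of size below $k$. For the limiting test $\varphi$, define

$$
c=\lambda\ln\mathbb E[e^{T\varphi/\lambda}\mid\mathcal F_{\mathcal D_0}],\qquad L=e^{(T\varphi-c)/\lambda},\qquad L_{\mathcal D}=\mathbb E[L\mid\mathcal F_{\mathcal D}] .
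$$

The density $L$ is bounded above and away from zero, and $L_{\mathcal D_0}=1$. We claim that

$$
\operatorname{Ent}(TL)\le\rho^k\operatorname{Ent}L . \tag{12}
$$

The proof adapts the chain rule proof of Shearer's inequality. List the sets $B_1,B_2,\dots$ of size at least $k$ in order of size, and put $\mathcal D_j=\mathcal D_{j-1}\cup\{B_j\}$. The numbers $\iota_j=\mathbb E[L\ln(L_{\mathcal D_j}/L_{\mathcal D_{j-1}})]$ are nonnegative and sum to $\operatorname{Ent}L$.

Fix $R\subseteq[n]$ and let $u_j=L_{\mathcal D_j|R}/L_{\mathcal D_{j-1}|R}$. By (11), $\mathbb E[u_j\mid\mathcal F_{\mathcal D_{j-1}}]=1$. So $u_jL_{\mathcal D_{j-1}}$ is an $\mathcal F_{\mathcal D_j}$-measurable probability density. The divergence of $L_{\mathcal D_j}$ from it is nonnegative, which gives $\mathbb E[L\ln u_j]\le\iota_j$. Moreover, $u_j=1$ unless $B_j\subseteq R$. Telescoping yields

$$
\operatorname{Ent}\mathbb E[L\mid\mathcal F_R]\le\sum_{j:B_j\subseteq R}\iota_j .
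$$

Now $TL$ is the average of $\mathbb E[L\mid\mathcal F_R]$ over the random set $R$ of retained positions. Since $\mathbb P(B_j\subseteq R)\le\rho^k$, convexity of entropy proves (12).

Put $a=\mathbb E\varphi$ and $p=\mathbb E[L\,T\varphi]=\mathbb E[\varphi\,TL]$. Data processing and (12) give $\mathrm{kl}(p\|a)\le\rho^k\operatorname{Ent}L$. Since $\mathbb EL=1$ and $\mathbb Ec=\mathbb E[Lc]$,

$$
J(\varphi,c)=p-\lambda\operatorname{Ent}L-\nu a\le\Psi'(\lambda,\nu).
$$

Finally, $c$ is $\mathcal F_{\mathcal D_0}$-measurable. It is therefore approximated in $L^1$ by functions of finitely many generators. These come from $\mathcal G_q(M)$ with $M$ fixed, which completes the proof. ∎

### E.2 Upper bound

Fix $0<\delta<\beta$. Choose $m$ so that $\mathrm{Bin}(m,\rho^k)\ge m_0:=(1-\delta)\rho^km$ with probability at least $1-\delta$. For $n\ge km$, take $m$ disjoint windows of $k$ consecutive positions. Put $s=(\ln(1/\alpha)+m)/m_0$.

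For each window, use an independent random hash function with $\lceil Ne^s\rceil$ values, and store the set of values taken by the corpus. A set of at most $N$ such values takes at most $N(s+3)$ nats. Accept a query if its hash is stored for at least $m_0$ windows.

An edited corpus text is accepted with probability at least $1-\delta$. For a natural query, the windows match independently, each with probability at most $e^{-s}+N/q^k$. For large $q$, it follows that

$$
\mathrm{FPR}\le2^m(e^{-s}+o(1))^{m_0}\le\alpha .
$$

Run this scheme with probability $(1-\beta)/(1-\delta)$, and otherwise store nothing and reject. Then $\mathrm{TPR}\ge1-\beta$ and

$$
\mathrm{MEM}\le(1-\beta)(1-\delta)^{-2}\rho^{-k}\ln(1/\alpha)+C .
$$

Taking $\delta$ small proves part (ii). ∎
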